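# Neural Networks That Shatter Every Separated Set of Quadratic Size

Claude

*Autonomous unpublished manuscript*

Koiran and Sontag proved that a sigmoidal network with $w$ weights can shatter one particular set of $\Omega(w^2)$ points. We show, for the same activations, that a single architecture with $w$ weights shatters *every* set of $cw^2$ points in dimension at most $cw$ whose largest and smallest distances have ratio at most $2^{cw}$. This removes the logarithmic loss in the known memorization bounds. For piecewise polynomial activations, both the number of points and the condition on distances are optimal up to the constant $c$. We also give bounds for limited depth, and we answer the question of Koiran and Sontag on networks with a constant number of linear gates.

## 1. INTRODUCTION

A network that can fit every labeling of a sample gives no evidence of having learned anything by fitting one of them. The Vapnik–Chervonenkis (VC) dimension is the largest size at which this happens for *some* sample. For threshold networks with $w$ weights its maximal order is $w\log w$ [2, 10]. Koiran and Sontag [9] showed that it reaches $\Omega(w^2)$ for every *sigmoidal* activation, meaning one with distinct finite limits at $\pm\infty$ and a nonzero derivative at some point.

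The exponent 2 cannot be raised for this whole class. The class contains piecewise linear functions, for which Goldberg and Jerrum [6] proved an $O(w^2)$ bound. However, the sets shattered in [9] are very special: an interval of integers, a square grid, or a full Boolean cube. In these sets each point serves as the address at which its label is stored. One would like the same conclusion for sets that the designer does not choose.

Some hypothesis on the set is necessary. Sontag [14] showed that, for the usual activations, shattering all $N$-point sets in general position requires $\Omega(N)$ weights. Siegel [13] proved the same for ReLU networks when distances may be exponentially small in $N$. We therefore assume that the *spread* of the set, the ratio of its largest to its smallest distance, is at most $2^b$.

For such sets in $\mathbb R^d$, Park, Lee, Yun, and Shin [12] obtained $O(d+N^{2/3}+b)$ weights with sigmoidal activations. Vardi, Yehudai, and Shamir [15] obtained, for ReLU networks in fixed dimension, $O(\sqrt{N\log N}+b\sqrt{N/\log N})$ weights. Even when $b=O(\log N)$, this gives only order $w^2/\log w$ points for $w$ weights, so neither result contains the theorem of [9].

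Our main result (Theorem 5) is that, for every sigmoidal activation,
$$O\bigl(d+\sqrt N+b\bigr)$$
weights suffice. For ReLU and for piecewise polynomial sigmoidal activations, we show that the exact order is $d+\sqrt N+\min(b,N)$ whenever $N\le 2^b$ (Theorem 7). Thus $w$ weights handle order $w^2$ points up to spread $2^{cw}$, and only order $w$ points beyond spread $2^{Cw}$.

The construction uses digit extraction as a subroutine, and changing the subroutine gives three further results.

- At depth $L$, every set of $\Omega(wL\log(w/L))$ points of moderate spread is shattered. Bartlett, Harvey, Liaw, and Mehrabian [1] reached this size for one special set.
- With $\ell$ linear gates and otherwise threshold gates, the maximal VC dimension is $\Theta(w^{3/2}\ell^{1/2})$ for $3\le\ell\le w/\log^2w$. So a constant number of linear gates cannot give quadratic VC dimension, which settles the question in [9, Section 2.1].
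- For the standard sigmoid, a recent identity of Frijio [5] improves the depth-$L$ bound by the factor $(\log\log(w/L))^{1/4}$.

We do not narrow the gap, for the standard sigmoid at unrestricted depth, between $\Omega(w^2)$ and the $O(w^4)$ bound of [8].

Storing many bits in one weight and recovering them digit by digit comes from [6, 9]. Projection to a line is used in [12, 15], and the division of the sorted points into buckets, each with its own stored record, is from [15]. There each point contributes its own identifier to the record, which costs $\Omega(\log N)$ bits. We store only two identifiers for each *group* of $\Theta(\log N)$ consecutive points, together with the name of a function that labels the group correctly. This costs $O(1)$ bits per point. The idea is related to succinct hashing and retrieval [4, 7] and to universal sets [11]. What we need in addition is a decoder of linear size and constant depth.

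### Terminology and Conventions

We use the model of [9]. An *architecture* is a connected directed acyclic graph with input nodes and *gates*. A gate applies its activation to its *net input*, which is an affine function of the values of its predecessors. The coefficients of these affine functions, biases included, are the *weights*. A *linear* gate has the identity as activation. A *threshold* gate has activation $H$, where $H(u)=1$ for $u\ge0$ and $H(u)=0$ otherwise. The *depth* is the largest number of gates on a path. Gates that do not lead to the output are discarded.

The label of an input is obtained by comparing the output with a fixed number $\theta$. A set is *shattered* if each of its labelings by $\{0,1\}$ is produced by some choice of weights. The weights may depend on the set and the labeling, but the architecture may not. Distances are Euclidean, a singleton has spread 1, and logarithms are in base 2.

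We use Warren's theorem [16] in the form given in [6]:

**(W)** If $M\ge w$, then $M$ real polynomials of degree at most $D\ge1$ in $w$ variables take at most $(8eDM/w)^w$ sign vectors in $\{-,0,+\}^M$.

## 2. NETWORKS OF LINEAR AND THRESHOLD GATES

A *$B$-digit extractor* is an architecture with one input and $B$ designated threshold gates that has the following property. For every finite $Z\subset[0,2^B)$, there are weights for which the designated gates output the binary digits of $\lfloor z\rfloor$ for all $z\in Z$.

**PROPOSITION 1.** *Let $n\ge2^{20}$, $r=\lceil5\log n\rceil$, and $3r\le B\le n$. Let $\mathcal E$ be a $B$-digit extractor with $s$ weights and depth $D$. For every $d$, there is an architecture with $O(d+n+s)$ weights and depth $O(D)$ that shatters every subset of $\mathbb R^d$ with at most $nB/1200$ points and spread at most $2^{B/2}$. It consists of three copies of $\mathcal E$, three linear gates, and threshold gates.*

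The proof needs two lemmas. The first is the usual random projection.

**LEMMA 1.** *If $X\subset\mathbb R^d$ has $N$ points and spread $\Delta$, then some affine function maps $X$ into $[0,N^3\Delta]$ with distinct integer parts.*

*Proof.* Assume $N\ge2$, and let $g$ be a standard Gaussian vector. For $v\ne0$, the variable $g\cdot v/\|v\|$ is standard normal. Its absolute value is below $N^{-2}$ with probability at most $N^{-2}$, and above $N$ with probability at most $N^{-2}$. Since $2N^{-2}\binom N2<1$, some $g$ avoids both events for all differences $v$ of points of $X$. The map $x\mapsto g\cdot x$ is then injective on $X$, and its image has spread at most $N^3\Delta$. Translate and rescale so that the least value is 0 and the least gap is 1. ∎

The second lemma supplies the functions that will label the groups.

**LEMMA 2.** *Let $r\ge100$ and $t=\lfloor r/100\rfloor$. There is a function $U:\{0,1\}^r\times\{0,1\}^r\to\{0,1\}$, computed by a threshold network of depth two with $O(2^{r/5})$ weights, such that every labeling of at most $t$ points of $\{0,1\}^r$ agrees with $U(\eta,\cdot)$ for some $\eta\in\{0,1\}^r$.*

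*Proof.* There are at most $2^{t(t+1)}$ nonempty labeled subsets of $\{0,1\}^t$ with at most $t$ points. A random Boolean function on $\{0,1\}^t$ agrees with any given one of them with probability at least $2^{-t}$. Take $J=t(t+1)2^t$ independent random functions. The probability that some labeled subset agrees with none of them is at most $2^{t(t+1)}e^{-t(t+1)}<1$. Fix functions $T_1,\dots,T_J$ for which this does not happen.

Let $V\subset\{0,1\}^r$ have at most $t$ points. There is a set $I$ of $t$ coordinates on which these points have distinct restrictions (Bondy [3]). Indeed, while two restrictions coincide, we can add a coordinate that increases the number of distinct restrictions. This takes at most $t-1$ steps, after which we pad $I$ to size $t$. Hence every labeling of $V$ agrees with one of the functions $v\mapsto T_j(v_I)$.

Since $\binom rt\le(100e)^{r/100}\le2^{0.09r}$, the number of pairs $(I,j)$ is at most $r^22^{0.1r}\le2^r$. Give the pairs distinct names $\eta\in\{0,1\}^r$. Put $U(\eta,v)=T_j(v_I)$ if $\eta$ names $(I,j)$, and $U(\eta,v)=0$ if $\eta$ is unused.

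The function $U$ is a disjunction of at most $r^22^{0.11r}$ conjunctions, each of which specifies $\eta$ and $v_I$. A conjunction or disjunction of literals is a single threshold gate. The number of weights is therefore $O(r^32^{0.11r})=O(2^{r/5})$. ∎

*Proof of Proposition 1.* Let $X$ be a labeled set as in the statement, and let $N=|X|\le n^2$. We build the network in four stages. In each stage only the weights depend on $X$ and its labels.

*Short keys.* The first linear gate computes the function $z(x)$ of Lemma 1. As $B\ge15\log n$, its values on $X$ are at most $n^62^{B/2}<2^B$. The first copy of $\mathcal E$ produces the digits $k_0(x),\dots,k_{B-1}(x)$ of $\lfloor z(x)\rfloor$, and these digit vectors are distinct. The second linear gate computes the *key*
$$y(x)=\sum_{i<B}a_ik_i(x),\qquad a_i\in\{0,\dots,n^4-1\}.$$
If the $a_i$ are independent and uniform, two given points receive the same key with probability at most $n^{-4}$. There are fewer than $n^4$ pairs of points, so we can fix the $a_i$ to make all keys distinct. The keys are nonnegative integers below $Bn^4\le2^r$. The second copy of $\mathcal E$ produces the $r$ digits of $y(x)$. Apart from the extractors, this stage uses $O(d+B)$ weights.

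*Records.* Put $t=\lfloor r/100\rfloor$ and $p=\lfloor B/(3r)\rfloor$. Then
$$npt\ge n\cdot\frac B{6r}\cdot\frac r{200}\ge N.$$
So we can cut the increasing list of keys into consecutive *groups* of at most $t$ keys, and the list of groups into at most $n$ consecutive *buckets* of at most $p$ groups.

Describe each group by a word $(\alpha,\beta,\eta)$ of $3r$ bits. Here $\alpha$ and $\beta$ are the least and greatest keys of the group. The string $\eta$ is chosen by Lemma 2 so that $U(\eta,\cdot)$ gives each key of the group its required label.

Let $R_j<2^B$ be the integer whose binary expansion is the concatenation of the words of bucket $j$. A bucket with fewer than $p$ words is completed with words $(1,0,0)$, for which the interval $[\alpha,\beta]$ is empty. Let $\tau_j$ be the least key of bucket $j$. Unused buckets come last and have $\tau_j=2^r$. The third linear gate computes
$$R(x)=R_1+\sum_{j=2}^n(R_j-R_{j-1})\,H\bigl(y(x)-\tau_j\bigr).$$
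For $x\in X$, this is the record of the bucket that contains $y(x)$. This stage uses $O(n)$ weights.

*Finding the group.* The third copy of $\mathcal E$, applied to $R(x)$, produces the bits of the words $(\alpha_i,\beta_i,\eta_i)$ for $1\le i\le p$. The groups occupy disjoint intervals, so exactly one $i$ satisfies $\alpha_i\le y(x)\le\beta_i$. The bits of the corresponding string $\eta(x)=\eta_i$ are
$$\eta(x)_m=\bigvee_{i=1}^p\Bigl[H\bigl(y(x)-\alpha_i\bigr)\wedge H\bigl(\beta_i-y(x)\bigr)\wedge(\eta_i)_m\Bigr],\qquad1\le m\le r.$$
Each of the $2p$ comparisons is one threshold gate, fed by the gate for $y$ and by $r$ digits, and is shared by all $m$. The stage has depth three after the extractor and uses $O(pr)=O(B)$ further weights.

*Output.* Feed $\eta(x)$ and the digits of $y(x)$ to the network for $U$. It returns the label of $x$ and has $O(2^{r/5})=O(n)$ weights. ∎

It remains to construct extractors. They can be chained.

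**LEMMA 3.** *If an $h$-digit extractor has $s$ weights and depth $D$, then $q$ copies of it and $q-1$ linear gates form a $qh$-digit extractor with $O(qs)$ weights and depth $O(qD)$.*

*Proof.* For $z\in[0,2^{qh})$, put $u_1=2^{-(q-1)h}z$ and $u_{j+1}=2^h(u_j-\lfloor u_j\rfloor)$. Every $u_j$ lies in $[0,2^h)$, and $\lfloor u_1\rfloor,\dots,\lfloor u_q\rfloor$ are the digits of $\lfloor z\rfloor$ in base $2^h$. Apply the $j$th copy to $u_j$. The scaling that defines $u_1$ is absorbed into the weights on the edges leaving the input. Each later $u_{j+1}$ is computed by a linear gate from $u_j$ and $h\le s$ digits. ∎

We can now prove the central result of this section.

**THEOREM 1.** *For all $d,N,b\ge1$, there is an architecture of linear and threshold gates with $O(d+\sqrt N+b)$ weights that shatters every subset of $\mathbb R^d$ with at most $N$ points and spread at most $2^b$.*

*Proof.* Let $n=\lceil\max(2^{20},35\sqrt N,2b)\rceil$. The gate $H(z-1)$ is a 1-digit extractor, so Lemma 3 gives an $n$-digit extractor with $O(n)$ weights. Apply Proposition 1 with $B=n$, noting that $n^2/1200\ge N$ and $n/2\ge b$. ∎

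Every subset of $\{0,1\}^d$ has spread at most $\sqrt d$. We therefore obtain an extension of [9, Theorem 2] from total to partial Boolean functions.

**THEOREM 2.** *For all $d$ and $N$, one architecture of linear and threshold gates with $O(d+\sqrt N)$ weights shatters every set of at most $N$ points of $\{0,1\}^d$.*

### 2.1. Limited Depth

Here we extract a block of digits in two layers, as in [1].

**THEOREM 3.** *Let $n\ge2^{20}$ and $40\le L\le n/2$. There is an architecture of linear and threshold gates, with $O(d+n)$ weights and depth $O(L)$, that shatters every subset of $\mathbb R^d$ with at most $nL\log(n/L)/2400$ points and spread at most $(n/L)^{L/4}$.*

*Proof.* For $z\in[0,2^h)$, the digit of $\lfloor z\rfloor$ in position $i$ is
$$k_i=H\Bigl(-\tfrac12+\sum_{m=1}^{2^{h-i}-1}(-1)^{m-1}H(z-m2^i)\Bigr).$$
This defines an $h$-digit extractor of depth two with $O(2^h)$ weights. Take $h=\lfloor\log(n/L)\rfloor\ge\frac12\log(n/L)$ and chain $L$ copies. The result has $O(n)$ weights and extracts $B=Lh\le n$ digits.

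If $L\le\sqrt n$, then $B\ge20\log n-40\ge3r$. Otherwise $B\ge\sqrt n\ge3r$. So Proposition 1 applies. ∎

Piecewise linear networks of depth $L$ have VC dimension $O(wL\log w)$ [1]. The number of points in Theorem 3 is therefore of optimal order when $d\le n$ and $L\le n^{0.99}$.

### 2.2. Few Linear Gates

**THEOREM 4.** (a) *Let $n\ge2^{20}$ and $1\le\ell\le n$. There is an architecture with $O(d+n)$ weights, made of threshold gates and at most $3\ell$ linear gates, that shatters every subset of $\mathbb R^d$ with at most $n\sqrt{n\ell}/2400$ points and spread at most $2^{\sqrt{n\ell}/4}$.*

(b) *Let $1\le\ell\le w$. Every architecture with $w$ weights, made of threshold gates and at most $\ell$ linear gates, has VC dimension $O(w\sqrt{w\ell}+w\ell\log w)$.*

*Proof.* (a) As in [9, Theorem 3], the recursion $k_i=H(z-2^i-\sum_{j>i}2^jk_j)$ gives an $h$-digit extractor with $O(h^2)$ weights and no linear gate. Take $h=\lfloor\sqrt{n/\ell}\rfloor$ and chain $\ell$ copies. This uses $O(n)$ weights, and $B=\ell h$ satisfies $3r\le\frac12\sqrt{n\ell}\le B\le n$. Proposition 1 gives the required architecture, with $3+3(\ell-1)$ linear gates.

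(b) After adding two weights if necessary, we may assume that the label is the output of a threshold gate. Put $h=\lceil\sqrt{w/\ell}\rceil$. Call a threshold gate *heavy* if more than $h$ of its predecessors are threshold gates, and *light* otherwise. There are at most $w/h$ heavy gates.

List the gates in topological order. Cut the list before each linear gate and after every $h$th heavy gate. This gives at most $1+\ell+w/h^2\le2\ell+1$ segments. Each segment has at most $h$ heavy gates, and only its first gate can be linear.

Fix $m\ge w$ inputs. A weight vector determines a table of the values, on these inputs, of all threshold gates in the first $j$ segments. Let $P_j$ be the number of tables that occur, with $P_0=1$.

Consider the weight vectors that produce one given table for the first $j-1$ segments. For each input, every linear gate in the first $j$ segments then computes a fixed polynomial in the weights, of degree at most $\ell$. So the net input of a threshold gate in segment $j$ is a polynomial of degree at most $\ell+1$, determined by the input and by the values of the gate's threshold predecessors. We split this class of weight vectors twice.

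First, form this polynomial for every input, every light gate of segment $j$, and every assignment of values to its threshold predecessors. There are at most $mw2^h$ such polynomials. Fix their signs. For each input, every light gate of the segment is now a known Boolean function of its threshold predecessors. Consequently, an assignment of values to the heavy gates of the segment determines the values of all its light gates.

Second, form the net input polynomial for every input, every heavy gate of the segment, and every assignment of values to the at most $h$ heavy gates. Again there are at most $mw2^h$ polynomials. Once their signs are fixed, the actual values of all threshold gates of the segment follow one after another.

Applying (W) to both steps gives
$$P_j\le P_{j-1}\bigl(8e(\ell+1)m2^h\bigr)^{2w}.$$
If the $m$ inputs are shattered, it follows that
$$m\le2w(2\ell+1)\bigl(h+\log(8e(\ell+1)m)\bigr).$$
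Since $h,\ell\le w$, this forces $\log m=O(\log w)$. Hence $m=O(w\ell h+w\ell\log w)$, which is the claimed bound. ∎

For $3\le\ell\le w/\log^2w$, the two parts give the order $w^{3/2}\ell^{1/2}$. In particular, three linear gates already raise the maximal VC dimension from order $w\log w$ to order $w^{3/2}$, and no constant number of them gives a larger order.

## 3. GENERAL SIGMOIDS

We now pass to networks with a single activation. The following is our main result.

**THEOREM 5.** *There is an absolute constant $C$ with the following property. For every sigmoidal $\sigma$ and all $d,N,b\ge1$, some architecture of $\sigma$-gates with at most $C(d+\sqrt N+b)$ weights shatters every subset of $\mathbb R^d$ with at most $N$ points and spread at most $2^b$. Theorems 2 and 3 also hold with $\sigma$-gates.*

The sets $\{0,\dots,n^2-1\}$ and $\{0,1\}^{2d}$ give back the two parts of [9, Theorem 4]. Theorem 5 follows from Theorems 1–3 and the simulation of [9, Theorem 5]. We include the proof of that simulation because we extend it below.

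**LEMMA 4.** *Let $\sigma$ be sigmoidal, and let $\mathcal A$ consist of linear and threshold gates, with a threshold gate as output. If every activation in $\mathcal A$ is replaced by $\sigma$, the new architecture shatters every finite set that $\mathcal A$ shatters.*

*Proof.* Fix a finite set of inputs and weights for $\mathcal A$. Raising the biases of the threshold gates slightly makes all their net inputs nonzero without changing the value of any gate. Let $\sigma_\pm$ be the limits of $\sigma$ at $\pm\infty$, and let $\sigma'(x_0)\ne0$. As $\varepsilon\downarrow0$ and $v\to u$,
$$\frac{\sigma(x_0+\varepsilon v)-\sigma(x_0)}{\varepsilon\sigma'(x_0)}\to u,\qquad\frac{\sigma(v/\varepsilon)-\sigma_-}{\sigma_+-\sigma_-}\to H(u),$$
where the second limit requires $u\ne0$.

Substitute these expressions for the activations of the non-output gates, absorbing the affine maps around $\sigma$ into the weights. By induction in topological order, every net input converges to its original value. For small $\varepsilon$, the net input of the output gate therefore has the correct sign on the whole finite set. Multiply it by a number of large absolute value with the sign of $\sigma_+-\sigma_-$, and take $\theta=(\sigma_++\sigma_-)/2$. ∎

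Theorem 5 also holds whenever $\sigma(u+1)-\sigma(u)$ is sigmoidal. One replaces each gate by two and adds a final gate for the comparison. This covers ReLU and softplus.

### 3.1. The Standard Sigmoid

The function $1/(1+e^{-u})$ can also imitate an exponential, and this permits faster extraction. We rely on the following theorem of Frijio [5, Theorem 1.1], which is used nowhere else in the paper.

**(F)** For every sufficiently large $h$, there are an integer $\nu\ge0$ and polynomials $Q_{ij}\in\mathbb Q[X,Y]$, each with at most $\tau$ monomials, such that
$$Y^\nu\sum_{a=0}^{2^h-1}(-1)^aX^aY^{a^2}=\sum_{i=1}^\kappa\prod_{j=1}^\rho Q_{ij}(X,Y),\qquad\log(\kappa\rho\tau)=O\bigl(h/(\log h)^{1/4}\bigr).$$

**THEOREM 6.** *There are constants $c,C>0$ such that the following holds for $\sigma(u)=1/(1+e^{-u})$. Let $n\ge2^{20}$ and $40\le L\le n/C$, and put*
$$\lambda=\log(n/L)\,\bigl(\log\log(n/L)\bigr)^{1/4}.$$
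*Some architecture of $\sigma$-gates, with $O(d+n)$ weights and depth $O(L)$, shatters every subset of $\mathbb R^d$ with at most $cnL\lambda$ points and spread at most $2^{cL\lambda}$. In particular, networks of constant depth can have VC dimension $\Omega(w\log w\,(\log\log w)^{1/4})$.*

*Proof.* We first build an $h$-digit extractor that may also use gates with activations $e^u$ and $u^m$, for $m\le\rho$.

Let $Z\subset[0,2^h)$ be finite, and fix a digit position $i$. Choose $\delta>0$ so small that, for every $z\in Z$, the unique integer nearest to $u=2^{-i}z-\frac12+\delta$ is $a_0=\lfloor2^{-i}z\rfloor$. At $X=e^{2Ku}$ and $Y=e^{-K}$, the polynomial in (F) is a positive multiple of
$$\sum_{a=0}^{2^h-1}(-1)^ae^{-K(a-u)^2}.$$
For large $K$, this sum is nonzero with sign $(-1)^{a_0}$ for all $z\in Z$. The sign gives the required digit. Each monomial in $X,Y$ is the exponential of an affine function of $z$, so two layers compute all the factors in (F).

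To multiply $\rho$ factors $Q_1,\dots,Q_\rho$, put
$$E(\xi)=\exp\Bigl(\sum_{m=1}^\rho\frac{(-1)^{m-1}\xi^m}m\sum_{j=1}^\rho Q_j^m\Bigr)=\prod_{j=1}^\rho(1+\xi Q_j)+O(\xi^{\rho+1}).$$
Then
$$\frac1{\rho!\,\xi^\rho}\sum_{m=0}^\rho(-1)^{\rho-m}\binom\rho mE(m\xi)\longrightarrow Q_1\cdots Q_\rho\qquad(\xi\to0).$$
The left side is computed in constant depth with $O(\rho^2)$ weights. For small $\xi$, using it for each product preserves the sign of the sum on $Z$. A threshold gate then yields the digit. Doing this for all $h$ positions gives an extractor of constant depth with $2^{O(h/(\log h)^{1/4})}$ weights.

The proof of Lemma 4 extends to the new gates. Choose $x_m$ with $\sigma^{(m)}(x_m)\ne0$, which is possible because $\sigma$ is not a polynomial. As $\varepsilon\downarrow0$, locally uniformly in $v$,
$$e^{1/\varepsilon}\sigma(v-1/\varepsilon)\to e^v,\qquad\frac{\sum_{j=0}^m(-1)^{m-j}\binom mj\sigma(x_m+j\varepsilon v)}{\varepsilon^m\sigma^{(m)}(x_m)}\to v^m.$$
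Each power gate becomes at most $\rho+1$ parallel $\sigma$-gates, so the size of the extractor remains $2^{O(h/(\log h)^{1/4})}$.

Take $h=\lfloor c'\lambda\rfloor$ for a small constant $c'$, and then take $C$ large. We have $h\ge\log(n/L)$, and the size bound is at most $n/L$. Chaining $L$ copies gives $B=Lh\le n$ digits with $O(n)$ weights. Also $B\ge3r$, as in the proof of Theorem 3. Apply Proposition 1 and then the simulation. ∎

## 4. OPTIMALITY FOR PIECEWISE POLYNOMIAL GATES

Call $\sigma$ *piecewise polynomial* if it is a polynomial on each of the open intervals determined by finitely many breakpoints. The lower bound below is a counting argument in the spirit of Siegel [13], applied at every value of the spread.

**THEOREM 7.** *Let $\sigma$ be ReLU or a piecewise polynomial sigmoidal function. Let $d,N,b$ be positive integers with $2\le N\le2^b$. The least number of weights in an architecture of $\sigma$-gates that shatters every subset of $\mathbb R^d$ with at most $N$ points and spread at most $2^b$ is*
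$$\Theta\bigl(d+\sqrt N+\min(b,N)\bigr),$$
*with constants that depend only on $\sigma$.*

*Proof.* For $b\le N$, the upper bound is Theorem 5. For $b>N$, project the set injectively to a line with one linear gate. Place threshold gates between consecutive images, and combine them with coefficients $0,\pm1$ to match the labels. This uses $O(d+N)$ weights, and the simulation of Section 3 applies.

Conversely, suppose that an architecture with $w$ weights has the stated property. Every input node has an outgoing edge, so $w\ge d$. From now on, restrict the input $x$ to the first coordinate axis.

There are $2^{O(w)}$ ways to specify, for every gate, the interval or breakpoint at which its net input lies. Under each specification, all net inputs and the output are polynomials of degree $2^{O(w)}$ in $x$ and the weights. Subtract the breakpoints from the net inputs and $\theta$ from the output. We obtain $2^{O(w)}$ polynomials whose signs determine the label. Hence, for an integer $A$ depending only on $\sigma$:

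1. the architecture produces at most $(2^{Aw}m)^w$ labelings of any $m$ points of the axis, by (W);
2. for fixed weights, the label changes at most $T=2^{Aw}$ times along the axis, by counting the roots of those polynomials that do not vanish identically in $x$.

Since $\{0,\dots,N-1\}$ is shattered, the first fact gives $2^N\le(2^{Aw}N)^w$. Thus $w=\Omega(\sqrt N)$, as in [6].

Now divide $\{0,\dots,2^b-1\}$ into $M=2^{b-1}$ pairs $\{2i,2i+1\}$, and put $k=\lfloor N/2\rfloor\le M$. The union of any $k$ pairs is shattered. So some labeling produced by the architecture *splits* each of these pairs, that is, gives its two points different labels. By the second fact, one labeling splits at most $T$ pairs. The first fact therefore gives
$$\binom Mk\le2^{w(b+Aw)}\binom Tk.$$
In particular, $k\le T$.

If $b<2Aw+2$, then $w=\Omega(b)$. Otherwise $M/T\ge2^{b/2}$ and $Aw\le b/2$, so
$$2^{kb/2}\le(M/T)^k\le\binom Mk\Big/\binom Tk\le2^{3wb/2}.$$
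Then $k\le3w$, and $N\le6w+1$. In both cases $w=\Omega(\min(b,N))$. ∎

## 5. A REMARK ON SAMPLE SIZE

A lower bound on VC dimension shows that generalization can fail for a specially chosen input distribution. Theorem 5 applies to ordinary distributions as well.

Fix a distribution on $\mathbb R^d$ with bounded density and finite expected norm, such as a Gaussian, and fix any rule for assigning labels. The distance between two independent samples lies outside $[2^{-n},2^n]$ with probability $O(2^{-n})$. So, with probability $1-O(n^42^{-n})$, a collection of $2n^2$ independent samples consists of distinct points and has spread at most $2^{2n}$. It is then shattered by the architecture of Theorem 5 for $N=2n^2$ and $b=2n$, which has $w=O(n)$ weights.

On this event, some weight vector is right on all of the first $n^2$ samples and wrong on all of the others. Its true error differs by at least $1/2$ from its empirical error on one of the two halves. The halves have the same distribution. Hence, with probability at least $1/2-o(1)$, a sample of size $n^2=\Omega(w^2)$ admits a weight vector whose empirical and true errors differ by at least $1/2$. For these architectures, uniform convergence of empirical errors requires quadratically many samples under every such distribution.
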